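# Small Linear Programs for Facility Location Problems with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust versions of facility location and $k$-median, only $p$ of the $n$ clients have to be served. The natural linear relaxations of both problems have unbounded integrality gap, and the usual remedy is to alter the program after looking at the costs. We ask whether this is necessary, and consider relaxations whose constraints do not depend on the costs. We show that there exist such relaxations of polynomial size with gap at most 3 for metric robust facility location, and with a constant (though very large) gap for metric robust $k$-median. No extra centers or outliers are needed. Symmetric relaxations of polynomial size cannot achieve a bounded gap for either problem. If the outliers also pay individual penalties, then $k$-median has no small relaxation of this kind at all: for some $\delta>0$ and infinitely many $n$, size $2^{n^\delta}$ still leaves a gap of $n^\delta$.

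## 1 Introduction

We are given a set of facilities and a set of $n$ clients in a metric space, where distinct points may be at distance zero. Assigning client $j$ to facility $i$ costs their distance $c_{ij}$. In facility location, opening $i$ costs $f_i$. In $k$-median, opening is free, but at most $k$ facilities, called centers, may be opened. Charikar, Khuller, Mount and Narasimhan [8] proposed two ways to keep a few remote clients from dictating the solution.

**Robust problems:** At least $p$ clients must be served. The others are *outliers* and cost nothing.

**Problems with penalties:** Any client $j$ may be left unserved at a price $p_j$.

With penalties alone, the natural linear relaxations have bounded integrality gap [8, 22]. The natural relaxations of the robust problems, called LP3 and LP4 in [8], do not. For robust facility location, [8] obtains a 3-approximation by guessing the most expensive optimal facility and modifying the program accordingly. For robust $k$-median, it shows that LP4 has gap $\Omega(n)$ and gives a bicriteria guarantee. Chen [9] later found a true constant factor approximation. Krishnaswamy, Li and Sandeep [18] obtained one by rounding, after guessing the optimal cost and adding constraints that depend on the metric. See [13, 20] for further improvements of the approximation ratios.

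We ask whether the gaps are a defect of these two programs, or whether outliers defeat every small linear program.

A *solution* opens some facilities (at most $k$ for $k$-median) and assigns at least $p$ clients to them. It is described by the usual indicators $y_i$ and $x_{ij}$. A *relaxation* is a linear system in $x$, $y$ and auxiliary variables such that every solution extends to a feasible point. The system may depend on $k$, $p$ and the numbers of facilities and clients, but not on distances, opening costs or penalties. Its *size* is its number of inequalities. It has *gap* at most $\alpha$ if $OPT\le\alpha\cdot LP$ on every instance. This is the standard model of extended formulations [3, 23].

### 1.1 Robust Facility Location and $k$-Median Results.

To our knowledge, no relaxation of polynomial size and bounded gap was known for either problem.

**Robust facility location:** There is a relaxation of polynomial size with gap at most 3 (Theorem 4.1).

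**Robust $k$-median:** There is a relaxation of polynomial size with gap at most $4\cdot10^9$ (Theorem 4.2). This is our main result.

These are existence results about linear programs, and they do not improve any approximation ratio. The exponent of the polynomial is large, and we do not give an efficient procedure for writing down the equations.

### 1.2 Lower Bound Results.

Both bounds hold for infinitely many $n$, with suitable $k$ and $p$.

**Outliers and penalties together:** Suppose that a $k$-median solution must serve $p$ clients and also pay the penalties of the rest. For some $\delta>0$, every relaxation of size at most $2^{n^\delta}$ has gap at least $n^\delta$ (Theorem 2.1). Thus each of the two models of [8] has a small relaxation with bounded gap, but their combination has none.

**Symmetric relaxations:** For both robust problems, a relaxation that treats all points alike needs size $n^{\Omega(n^{1/4})}$ to have gap $o(n^{1/4})$ (Theorem 2.2).

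### 1.3 Techniques.

The inequalities we use for facility location are cover inequalities in the sense of [5, 6]. Exponentially large families of this kind were applied to problems with outliers in [15]. Bazzi, Fiorini, Huang and Svensson [3], building on [12, 14], used monotone circuits to capture knapsack and flow cover inequalities approximately. Their formulations have quasi-polynomial size, and polynomial size when the item sizes are polynomial. Our Lemma 3.1 applies their idea to a sorting network. Sorting networks were used for extended formulations by Goemans [11].

For $k$-median we need a new inequality, Lemma 3.4. The difficulty is that a cheap solution can pass many clients between two large clusters that are close together. The inequality must discount such clients, by an amount that depends on the sizes of the clusters.

Theorem 2.1 follows the plan of Rothvoß [21], who compares three levels of slack, in the information-theoretic style of [4, 12]. The conditioning in its proof, and the chain of one-sided changes, come from [2]. Theorem 2.2 uses the method of Yannakakis [23]. Kaibel, Pashkovich and Theis [17] first showed that symmetry can increase the size of a formulation superpolynomially.

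## 2 Lower Bounds

In this section each of the $n$ vertices is both a client and a facility.

**Theorem 2.1.** *There are $\delta>0$ and infinitely many triples $(n,k,p)$ for which every relaxation of robust $k$-median of size at most $2^{n^\delta}$ has gap at least $n^\delta$ for the objective*
$$\sum_{ij}c_{ij}x_{ij}+\sum_jp_j\Big(1-\sum_ix_{ij}\Big).$$
*This holds even for ultrametrics and penalties in $\{0,1\}$.*

*Proof.* Let $T$ be large, $r=T^4$ and $m=T^{40}$. We construct instances with $n=T^{O(1)}$ on which every relaxation of size $N\le2^T$ has gap $\alpha=\Omega(T)$.

*The instances.* The vertices are divided once and for all into *sites*, of $g=(k+1)T+1$ vertices each, and single vertices called *floats*. Set $p=kg+k+1$. The numbers of sites and floats, and $k$, will be determined by the base pair below.

An instance groups the sites and floats into components:

- one *heavy* component, with equally many sites and floats;
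- *light* components, each with one site and one float;
- one *costly* component, containing the rest.

The distance between two vertices is $g$ if they lie in different components, 0 if they lie in the same heavy or light site, and 1 otherwise. Vertices of heavy sites have penalty 1, and all others have penalty 0.

Every instance has $OPT\ge g$. Indeed, a cheaper solution serves nobody across components and has a center in every heavy site. With $c\geq1$ centers in the costly component, it serves fewer than $c+g$ vertices there. So in each component it serves at most $g+1$ vertices per center, and $k(g+1)<p$.

We only use solutions that open a fixed vertex in each of $k$ sites, serve each such site from that vertex, and assign $k+1$ floats to these sites. An instance $a$ and a solution $b$ form a *$t$-pair* if all heavy sites are open, no float is served across components, and exactly $t$ costly sites are open. The cost is then $k+1+t(g-1)$.

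The objective is at least $g/\alpha$ on the relaxation. By Farkas' lemma, the difference is a nonnegative combination of the $N$ slacks and the constant 1. Dividing by $g-1$, we get nonnegative functions $\phi_R,\psi_R$ with
$$\sum_{R=0}^N\phi_R(a)\psi_R(b)=t-\epsilon\quad\text{on every }t\text{-pair},\tag{2.1}$$
where $\epsilon\ge1/\alpha-1/T$. It suffices to show $\epsilon=O(1/T)$. We may assume $0<\epsilon\le1$, since 1-pairs will exist.

*The base pair.* A *unit* is the following piece of an instance and a solution.

- Its heavy part has a site $s$ serving floats $X\cup\{f\}$, where $|X|=r$. It also has a second site serving one float, and $r$ open sites serving no float.
- It has two light components. One of them, $(l,f')$, is served, and the other is not.
- Its costly part has a closed site $v$ and a set $E$ of $r+1$ unserved floats.

Let $\pi$ be a permutation that sends $s\to v\to l\to s$, maps $X\cup\{f\}$ onto $E$ and $E$ onto $X\cup\{f'\}$, sends $f'$ to $f$, and fixes everything else.

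Applying $\pi$ to the solution alone gives a *violated* unit. In it, $v$ serves $E$, $s$ serves $f$, and $X,l,f'$ are unserved. Applying $\pi$ to the instance as well *repairs* the unit. The repair makes $v,E$ heavy, makes $(s,f)$ a light component, and makes $l,f',X$ costly.

The *kernel* consists of two violated units that share one float of their sets $X$ and one of their floatless heavy sites. The base pair $(a_0,b_0)$ consists of the kernel and $m$ *blocks*, each made of $T-2$ ordinary units. It is a 2-pair, and it serves one more float than it opens sites, as required.

*Averaging.* Let $\sigma$ permute the sites, and the floats, uniformly at random. Draw $R$ with probability $\phi_R(\sigma a_0)\psi_R(\sigma b_0)/(2-\epsilon)$. For each block toss a fair coin. The *record* of the block consists of the coin, the image of the block under $\sigma$, and the restriction to this image of $\sigma a_0$ (for heads) or $\sigma b_0$ (for tails). Choose a block $i$ uniformly, and let $D$ consist of $i$ and the records of the other blocks.

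Let $\Lambda$ be the kernel, with units $1,2$, together with one block, with units $3,\dots,T$. Let $\Gamma$ be the group that permutes its sites and its floats. Identify the image of the kernel and block $i$ with $\Lambda$, by a rule that depends only on $D$. Then $\sigma$ induces a uniform $\gamma\in\Gamma$, independent of $D$ and of the other blocks.

Given $D$, the instance and the solution outside $\Lambda$ are independent, because only one of them is still random in each block. Average $\phi_R$ and $\psi_R$ over these outside parts, and multiply the first average by $\Pr[D]$. This gives functions $F_\omega,G_\omega$, indexed by $\omega=(R,D)$, which satisfy (2.1) for $t$-pairs on $\Lambda$. From now on $a_0,b_0$ denote restrictions to $\Lambda$. The distribution of $(\omega,\gamma)$ is
$$\nu(\omega,\gamma)=\frac{F_\omega(\gamma a_0)\,G_\omega(\gamma b_0)}{(2-\epsilon)|\Gamma|}.$$

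*The factors hardly depend on the block.* Let $h$ be a permutation of the block that fixes $a_0$ or fixes $b_0$. We claim that
$$\sum_{\omega,\gamma}|\nu(\omega,\gamma h)-\nu(\omega,\gamma)|=O(\sqrt{T/m}).\tag{2.2}$$
Condition on all $m$ records and on the restriction of $\sigma$ to the kernel. The restrictions $\sigma_1,\dots,\sigma_m$ to the blocks are then independent, so their mutual informations with $R$ sum to at most $\ln(N+1)$. By Pinsker's inequality, resampling $\sigma_i$ independently of $R$ changes the joint distribution by $O(\sqrt{T/m})$ in total variation. With probability $1/2$, independently of $(\omega,\gamma)$, block $i$ records the side that $h$ fixes. In that case the resampled distribution is invariant under $\sigma_i\mapsto\sigma_ih$. This proves (2.2).

Every transposition of two sites, or of two floats, of an ordinary unit is a product of $O(1)$ such permutations $h$. To see this, note the following.

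- Transpositions of heavy elements fix $a_0$. Transpositions of unserved elements fix $b_0$.
- Exchanging the two open sites that serve one float, along with their floats, fixes $b_0$. Conjugating by it gives transpositions of $l$, and of $f'$, with heavy elements.
- Exchanging the two light components fixes $a_0$. Conjugating by it gives transpositions of $l$, and of $f'$, with costly elements.

These transpositions form connected graphs of bounded diameter on the sites and on the floats, which proves the assertion.

Let $\pi_j$ be the copy of $\pi$ on unit $j$, and let $\Pi=\pi_3\cdots\pi_T$. We can thus write $\pi_3,\dots,\pi_T,\Pi$ as words in permutations $h$, of total length $O(T^5)$. Apply (2.2), the triangle inequality and Markov's inequality. With $\nu$-probability $1-O(1/T)$, every prefix $w$ of these words satisfies
$$\nu(\omega,\gamma w)=(1\pm T^{-7})\,\nu(\omega,\gamma).$$
Each letter changes only one of the two factors of $\nu$. So along each word, $F_\omega$ and $G_\omega$ each change by a factor $1\pm O(T^{-2})$.

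Call unit $j$ *sticky* if $F_\omega(\gamma\pi_ja_0)<(1-1/T)F_\omega(\gamma a_0)$. Put $b_1=\Pi b_0$. We have shown that, with $\nu$-probability $1-O(1/T)$, units $3,\dots,T$ are not sticky and $G_\omega(\gamma b_1)\ge G_\omega(\gamma b_0)/2$.

*Units 1 and 2 are rarely both sticky.* Since $(a_0,b_1)$ is a $T$-pair,
$$\nu'(\omega,\gamma)=\frac{F_\omega(\gamma a_0)\,G_\omega(\gamma b_1)}{(T-\epsilon)|\Gamma|}$$
is a probability distribution. Let $\mathcal E$ be the event that units $1,2$ are sticky and units $4,\dots,T$ are not. Then
$$\nu(\text{units }1,2\text{ are sticky})\le O(1/T)+2T\,\nu'(\mathcal E).\tag{2.3}$$

Call $(v,E,s,f,l,f')$ the *frame* of a unit. Given $\omega$ and $\gamma a_0$, stickiness depends only on the images of the frame and of $X$. The pair $(a_0,b_1)$ is invariant under permuting the $T$ frames, and under permuting the $Tr-1$ floats of $X_1\cup\dots\cup X_T$. So it suffices to bound the probability of $\mathcal E$ in the following experiment, for a fixed rule saying which combinations of a frame and an $r$-set are sticky. Order the frames at random. Partition the floats at random into $r$-sets $X_1,X_3,\dots,X_T$ and an $(r-1)$-set $X_2^-$. Form $X_2$ by adding to $X_2^-$ a random float of $X_1$.

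Suppose we add a random float of $X_3$ instead. Given the frames and $X_2^-$, let $J$ be the set of floats whose addition makes unit 2 sticky. The counts $|J\cap X_1|$ and $|J\cap X_3|$ have the same mean and variance at most $r/4$. So the probability of $\mathcal E$ changes by at most $r^{-1/2}=T^{-2}$. After the change, units $1,2,4,\dots,T$ are exchangeable, so $\mathcal E$ has probability at most $1/\binom{T-1}{2}$. Hence (2.3) is $O(1/T)$.

*Conclusion.* For some $j\in\{1,2\}$, unit $j$ is not sticky with $\nu$-probability at least $1/2-O(1/T)$. Since $(\pi_ja_0,b_0)$ is a 1-pair,
$$1-\epsilon=\frac1{|\Gamma|}\sum_{\omega,\gamma}F_\omega(\gamma\pi_ja_0)G_\omega(\gamma b_0)\ge(2-\epsilon)\Big(\frac12-O(1/T)\Big).$$
Thus $\epsilon=O(1/T)$. ∎

Following [23], call a relaxation *symmetric* if it has the form $\{w\ge0:Ew=e\}$ and every permutation of the vertices extends to a permutation of the variables that preserves the feasible region.

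**Theorem 2.2.** *For every large $d$ there are $n=\Theta(d^4)$, $k$ and $p$ such that every symmetric relaxation of robust facility location or robust $k$-median of size less than $\binom nd$ has gap at least $d/5$.*

The proof is in Appendix A. Applying $t$ rounds of the Sherali–Adams hierarchy to LP3 or LP4 gives a symmetric relaxation of size $n^{O(t)}$. So the gap is still $\Omega(n^{1/4})$ after $\Omega(n^{1/4})$ rounds.

## 3 Linear programming relaxations

One construction serves for both robust problems. For facility location, take $k$ to be the number of facilities. We assume $k,p\geq1$.

### 3.1 The relaxation.

Number the clients. For a solution, let $B_i$ be the set of clients assigned to $i$, and put
$$b_i=|B_i|,\qquad S(\theta)=\sum_i(b_i-\theta)^+,\qquad n_B(\theta)=|\{i:b_i>\theta\}|.$$
For integers $\theta\le\eta$, the *$(\theta,\eta)$-trim* of a set of more than $\eta$ clients is the set itself. Any other set is trimmed by deleting its $\theta$ lowest numbered clients, or all of them if it has fewer.

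The following sets, which depend on the solution, are called *tracked*. Here $0\le\theta\le\eta\le5n$.

- The set of served clients.
- The union of the $(\theta,\eta)$-trims of the sets $B_i$.
- The set $\{(\zeta,v):\theta\le\zeta<\eta,\ 0\le v\le n_B(\zeta)\}$, inside the ground set $\{\theta,\dots,\eta-1\}\times\{0,\dots,n\}$.

Feed the indicator vector of each tracked set into a fixed sorting network of depth $O(\log n)$ [1], which moves the ones to the front.

Let $\beta=\lceil\log_2(4n+1)\rceil$. For integers $1\le\lambda,u\le n$, define *scales*
$$e_t=2^tu,\qquad\theta_t=\lambda+3(e_t-u),\qquad0\le t\le t^*,$$
where $t^*$ is the first index with $\theta_t\ge n$. Then $\theta_{t+1}=\theta_t+3e_t$. Also $\theta_t<5n$, $e_t<3n$ and $t^*<\beta$.

A *basic event* is the set of solutions that satisfy a statement of one of these kinds.

1. A statement giving the value of one of the following: $y_i$, $x_{ij}$, $b_i$, the $\theta$-th client of $B_i$, $\sum_iy_i$, $S(\theta)$ or $n_B(\theta)$, where $\theta\le5n$.
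2. For one path starting at an input of one of the networks, a statement giving that input bit and the two input bits of every comparator on the path.
3. For one pair $(\lambda,u)$ and one prime $q$ among the first $2\beta^3$ primes, a conjunction of $O(\log^2\beta)$ statements $\lfloor S(\theta_t)/2^s\rfloor\equiv z\pmod q$, where $s<\beta$.

There are polynomially many basic events. For the second kind this follows from the logarithmic depth. For the third kind the count is $n^2\,2^{O(\log^3\beta)}$.

An *event* is an intersection of at most 20 basic events. Our relaxation has one variable $w_E\ge0$ for each event $E$. Among them are $x_{ij}$ and $y_i$. It also has every linear equation that is satisfied by the vectors $([\sigma\in E])_E$ of all solutions $\sigma$, where brackets denote indicators. Its size is polynomial.

For functions $F,G$ on the solutions, write $F\preceq G$ if $G-F$ is a nonnegative combination of indicators of events. Because of the equations, a feasible point defines a linear functional $\tilde{\mathbb E}$ on the span of these indicators, with $\tilde{\mathbb E}1=1$. Moreover,
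$$F\preceq G\quad\text{implies}\quad\tilde{\mathbb E}F\le\tilde{\mathbb E}G.$$

We use three rules. Identities valid for all solutions may be used freely. Relations $\preceq$ may be added, or multiplied by a function $\succeq0$. A true inequality holds with $\preceq$ if both sides are determined by a few partitions of the solutions into basic events. No product below involves more than 20 basic events.

For example, $x_{ij}\preceq y_i$, $\sum_ix_{ij}\preceq1$, $\sum_iy_i\preceq k$ and $\sum_{ij}x_{ij}\succeq p$. These are the constraints of LP4.

### 3.2 Tracing and searching.

**Lemma 3.1.** *Let $B$ be a tracked set, $A$ a fixed subset of its ground set, and $w\ge1$ an integer. There are functions $\rho_j$ with*
$$0\preceq\rho_j\preceq[j\in B\setminus A]/w$$
*such that $\sum_j\rho_j=1$ on every solution with $|B|\ge|A|+w$.*

*Proof.* Run the network on both $A$ and $B$. Call a wire *live* if it carries 0 for $A$ and 1 for $B$. A comparator with a live output has a live input. If both its outputs are live, then so are both inputs. So we can fix an injection from its live outputs to its live inputs, depending only on the four input bits.

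From a live input $j$, follow these injections in reverse, towards the outputs, for as long as possible. Since $A$ is fixed, the possible outcomes partition the event $j\in B\setminus A$ into basic events. Let $w\rho_j$ indicate that the walk reaches one of the outputs numbered $|A|+1,\dots,|A|+w$. This gives both bounds.

If $|B|\ge|A|+w$, then all these outputs are live. Each is reached by exactly one walk. ∎

Now fix $\lambda,u\ge1$ and disjoint sets of clients $G_1,G_2,\dots$, called *groups*, with
$$\sum_s(|G_s|-\lambda)^++u\le p-k\lambda.\tag{3.1}$$
Put $\Phi(\theta)=S(\theta)-\sum_s(|G_s|-\theta)^+$. Every solution has $S(\lambda)\ge p-k\lambda$. Hence $\Phi(\theta_0)\ge e_0$, while $\Phi(\theta_{t^*})=0<e_{t^*}$. Call $t$ a *crossing* if $\Phi(\theta_t)\ge e_t$ and $\Phi(\theta_{t+1})<e_{t+1}$.

A plain binary search for a crossing would need too many basic events. We use the standard comparison of integers by fingerprints [19] instead.

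**Lemma 3.2.** *There are functions $I_t\succeq0$ with $1/2\preceq\sum_tI_t\preceq1$, such that $I_t$ vanishes unless $t$ is a crossing.*

*Proof.* The test $\Phi(\theta_t)\ge e_t$ compares $S(\theta_t)$ with a fixed number $c_t\le4n$. Call a prime $q$ *bad for $t$* if, for some $s$, the numbers $\lfloor S(\theta_t)/2^s\rfloor$ and $\lfloor c_t/2^s\rfloor$ are distinct but congruent modulo $q$. Let $\chi_{qt}$ indicate this. For each value of $S(\theta_t)$, at most $\beta^2$ primes are bad.

If $q$ is not bad, binary search on $s$ finds the highest bit in which the two numbers differ, if there is one. This performs the test using $O(\log\beta)$ residues. Run a binary search for a crossing with these tests. Its leaves are basic events. Let $O_{qt}$ indicate that it returns $t$, and put
$$I_t=\operatorname{avg}_qO_{qt}\,[t\text{ is a crossing}],$$
averaging over the first $2\beta^3$ primes.

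Clearly $\sum_tI_t\preceq1$. If the returned index $t$ is not a crossing, then $q$ is bad for $t$ or $t+1$. This implication involves only the leaf, $S(\theta_t)$ and $S(\theta_{t+1})$. Therefore
$$1-\sum_tI_t\preceq\operatorname{avg}_q\sum_tO_{qt}(\chi_{qt}+\chi_{q,t+1})\preceq\sum_t\operatorname{avg}_q\chi_{qt}\preceq\beta\cdot\frac{\beta^2}{2\beta^3}=\frac12.\qquad∎$$

### 3.3 Cover inequalities.

**Lemma 3.3.** *Let $A$ be a set of $p-u$ clients, where $u\ge1$. Every feasible point of the relaxation satisfies*
$$\sum_i\min\Big(u\,y_i,\ \sum_{j\notin A}x_{ij}\Big)\ge u.$$

*Proof.* Apply Lemma 3.1 to the set of served clients, with $w=u$. The functions $\pi_i=\sum_j\rho_jx_{ij}$ sum to 1. They satisfy $\pi_i\preceq y_i$ and $u\pi_i\preceq\sum_{j\notin A}x_{ij}$. Now apply $\tilde{\mathbb E}$. ∎

We return to the setting of (3.1). A *type* is a pair $\tau=(i,b)$ with $\lambda<b\le n$. Put $y_\tau=[b_i=b]$ and $x_{\tau j}=y_\tau x_{ij}$. Then $x_{\tau j}\preceq y_\tau$ and $\sum_jx_{\tau j}=b\,y_\tau$.

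The *margin* of a group is $\mu(G)=u+(|G|-\lambda)^+$. For a client, $\mu(j)$ is the margin of its group, or $u$ if it is in no group.

**Lemma 3.4.** *Assume (3.1). There are functions $\pi_\tau$ with $0\preceq\pi_\tau\preceq y_\tau$ and $\sum_\tau\pi_\tau\succeq1/2$ such that, for every type $\tau=(i,b)$ and every group $G$,*
$$\pi_\tau\preceq\frac{2(b-\lambda)}u\,y_\tau,\tag{3.2}$$
$$\pi_\tau\preceq12\sum_{j\notin G}\frac{x_{\tau j}}{\min(\mu(G),\mu(j))}.\tag{3.3}$$

*Proof.* We choose a scale, then a threshold, then a client. The function $\pi_\tau$ will be the probability that this client's cluster has type $\tau$.

*The threshold.* Let $n_A(\eta)$ count the groups of size more than $\eta$, and put
$$K(\eta)=n_B(\eta)-n_A(\eta)=\Phi(\eta)-\Phi(\eta+1).$$
Fix a scale $t<t^*$, and write $\theta=\theta_t$ and $e=e_t$. Let $\eta$ range over $\theta\le\eta<\theta+3e$. If $t$ is a crossing, then
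$$\sum_\eta(K(\eta)+1)=3e+\Phi(\theta)-\Phi(\theta+3e)\ge2e.$$
Apply Lemma 3.1, with $w=2e$, to the tracked set $\{(\eta,v):0\le v\le n_B(\eta)\}$ and the fixed set $\{(\eta,v):0\le v<n_A(\eta)\}$. Summing over $v$ gives functions $\omega_\eta$ with
$$0\preceq\omega_\eta\preceq\frac{(K(\eta)+1)^+}{2e},\qquad I_t\sum_\eta\omega_\eta=I_t.\tag{3.4}$$
For each integer $K\ge0$, put $\Omega=\Omega_{t\eta K}=I_t\,\omega_\eta\,[K(\eta)=K]$. For fixed $t$, these functions sum to $I_t$.

*The client.* Denote $(\theta,\eta)$-trims by primes. Put $B'=\bigcup B_i'$ and $A'=\bigcup G_s'$. Wherever $\Omega\ne0$,
$$|B'|-|A'|=\Phi(\theta)+\theta K\ge e+\theta K.$$
Apply Lemma 3.1 to $B'$ and $A'$, with $w=e+\theta K$. Define
$$Z_\tau=\sum_j\rho_jx_{\tau j},\qquad\pi_\tau=\sum_{t,\eta,K}\Omega Z_\tau.$$
Every client of $B'$ lies in a cluster of size more than $\theta\ge\lambda$. Hence $\sum_\tau\pi_\tau=\sum_tI_t\succeq1/2$. Moreover,
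$$\Omega Z_\tau\preceq\Omega y_\tau,\qquad Z_\tau\preceq\frac{y_\tau|B_i'\setminus A'|}{e+\theta K}.\tag{3.5}$$
In particular, $\pi_\tau\preceq y_\tau$.

*The two bounds.* Fix $\tau$. Only scales with $\theta<b$ contribute. For (3.2), take $G=\emptyset$ and $\varphi=(b-\theta)y_\tau$. For (3.3), take $\varphi=y_\tau|B_i\setminus G|$. Let $a=|G|$. We first consider the terms with $a\le\eta$.

Suppose $b\le\eta$. We claim that $y_\tau|B_i'\setminus A'|\preceq\varphi$, so that $Z_\tau\preceq\varphi/e$. For (3.2) this holds because $|B_i'|=b-\theta$. For (3.3), split according to the $\theta$-th client $j^*$ of $B_i$.

- If no client of $G\setminus G'$ comes after $j^*$, then $B_i'\setminus G'\subseteq B_i\setminus G$.
- Otherwise all of $G'$ comes after $j^*$, and
$$|B_i'\setminus G'|=|B_i\setminus G'|-\theta\le|B_i\setminus G|+|G\setminus G'|-\theta\le|B_i\setminus G|.$$

In both cases the slack is a nonnegative constant plus terms of the form $[j\in B_i]$ or $[j\notin B_i]$. So the inequality holds with $\preceq$.

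Suppose $b>\eta$. Then $y_\tau|B_i'\setminus A'|\preceq\varphi+\theta y_\tau$. For (3.2) this holds because $|B_i'|=b$, and for (3.3) because $|G\setminus A'|\le\theta$. Use the first relation of (3.5) if $K=0$, and the second if $K\ge1$. This gives
$$\Omega Z_\tau\preceq\Omega\,\frac\varphi e+\Omega\,\frac{2y_\tau}{K+1}.$$
By (3.4), the sum of the last term over $K$ is $\preceq I_ty_\tau/e$. It occurs for at most $b-\max(a,\theta)$ values of $\eta$, and $(b-\max(a,\theta))y_\tau\preceq\varphi$. So its total at scale $t$ is $\preceq I_t\varphi/e$.

For (3.2) all terms have now been covered, and $\varphi/e\preceq(b-\lambda)y_\tau/u$. Summing over $t$ proves (3.2).

For (3.3), let $\Psi$ denote the sum on its right side. Since $\eta<\lambda+6e-3u$, every group of size at most $\eta$ has margin at most $6e$. If $a\le\eta$, this gives $\varphi/e\preceq6\Psi$. If $a>\eta$, then every client $j\notin A'$ lies outside $G$ and has $\mu(j)\le6e$, so (3.5) gives $Z_\tau\preceq6\Psi$. The total at scale $t$ is therefore $\preceq12I_t\Psi$. ∎

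## 4 Bounding the gaps

Fix a feasible point of the relaxation, of cost $L$. From now on $x$, $y$ and $\pi$ denote the numbers obtained by applying $\tilde{\mathbb E}$.

### 4.1 Robust facility location.

We run the primal dual process of Jain and Vazirani [16] and stop it early, as in [8]. In place of the guessing step of [8], we cap the rate of payment, as in [5].

Time increases from 0. Let $A$ be the set of connected clients, initially empty, and let $u=p-|A|$. An unconnected client $j$ becomes *tight* with $i$ at time $c_{ij}$. Let $T_i$ be the set of unconnected clients tight with $i$.

Facility $i$ receives payment at rate $\min(u,|T_i|)$. When it has received $f_i$, it is *paid*, and all of $T_i$ connects to it. A client that becomes tight with a paid facility connects at once. Simultaneous steps are handled one at a time. We stop when $u\le0$. Let $U$ be the integral of $u$ over the whole process.

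**Lemma 4.1.** $U\le L$.

*Proof.* At almost every time $t$, Lemma 3.3 and $x_{ij}\le y_i$ give
$$u\le\sum_i\min(u,|T_i|)\,y_i+\sum_{ij:\,c_{ij}>t}x_{ij}.$$
Integrating gives $U\le\sum_if_iy_i+\sum_{ij}c_{ij}x_{ij}$. ∎

**Lemma 4.2.** $OPT\le3U$.

*Proof.* Once an unpaid facility has $|T_i|\ge u$, this remains true, and paying for it ends the process. Let $i^*$ be the facility involved in the last step. Consider the first step after which $|T_{i^*}|\ge u$. Let $t$ be its time, and let $A,u$ describe the state just before it.

Let $Q$ consist of the clients outside $A$ that, just after this step, are connected or lie in $T_{i^*}$. Then $|Q|\ge u$. Each of the two kinds numbers at most $u$, so $|Q|\le2u$. Let $\alpha_j$ be the connection time for $j\in A$, and $t$ for $j\in Q$.

Consider the facilities paid up to and including this step, together with $i^*$. If $i^*$ is still unpaid, lower its price to what it has received, and regard $T_{i^*}$ as connected to it. The cap has not affected these facilities so far. So each has price $\sum_{j\in A\cup Q}(\alpha_j-c_{ij})^+$.

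Open a maximal subset of them in which no client contributes a positive amount to two facilities. A client that contributes to an open facility covers both its contribution and its distance with $\alpha_j$.

Any other client $j\in A\cup Q$ is connected to some $i$ with $c_{ij}\le\alpha_j$. Either $i$ is open, or it shares a contributor $j'$ with an open facility. In the second case $\alpha_{j'}\le\alpha_j$. So $j$ is within $3\alpha_j$ of an open facility.

Serve $A$ and all clients of $Q$ that contribute to open facilities. If necessary, serve further clients of $Q$ until $u$ of them are served. The clients of $Q$ account for at most $\max(2ut,3ut)$. The total is at most $3(\sum_{j\in A}\alpha_j+ut)$, which is three times the part of $U$ accumulated by time $t$. Restoring the price of $i^*$ costs at most the remaining part of $U$. ∎

Together the two lemmas give the following.

**Theorem 4.1.** *Metric robust facility location has a relaxation of polynomial size, with constraints independent of the costs, whose gap is at most 3.*

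### 4.2 Robust $k$-median.

We replace the bound on the number of centers by a charge of $\lambda$ clients for each center. A *packing* is a family of disjoint sets of clients, called clusters, each assigned to a facility. Its cost is the sum of the assignment distances. Its *$\lambda$-value* is $\sum_B(|B|-\lambda)^+$, summed over its clusters.

The first lemma shows that this replacement loses only a constant factor. It uses the pairing of centers from [16].

**Lemma 4.3.** *Suppose that for every integer $\lambda\ge0$ some packing $\mathcal P_\lambda$ has cost at most $\Delta$ and $\lambda$-value at least $p-k\lambda$. Then $OPT\le5\Delta$.*

*Proof.* Discard the clusters of $\mathcal P_\lambda$ of size at most $\lambda$. If $\mathcal P_0$ has at most $k$ clusters, we are done. Otherwise, for some $\lambda$, the packing $\mathcal P_{\lambda+1}$ has $k_1\le k$ clusters and $\mathcal P_\lambda$ has $k_2>k$. Let them serve $n_1$ and $n_2$ clients. Then
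$$n_1+(k-k_1)(\lambda+1)\ge p,\qquad n_2-(k_2-k)\lambda\ge p.\tag{4.1}$$
If $k_1=0$, any $k$ clusters of $\mathcal P_\lambda$ suffice. So assume $k_1\geq1$, and treat the centers of all $k_1+k_2$ clusters as distinct.

Call a client *common* if both packings serve it. The *weight* of a center is the number of its clients that are not common. Attach each center of $\mathcal P_\lambda$ to the nearest center of $\mathcal P_{\lambda+1}$. Pair each center that receives an attachment with the nearest center attached to it. Open the heavier center of each pair.

A common client with distances $d_1,d_2$ in $\mathcal P_{\lambda+1},\mathcal P_\lambda$ is now within $d_2+2(d_1+d_2)$ of an open center.

Open further centers in order of decreasing weight. When $c$ centers are open, let $W(c)$ be their total weight plus the number of common clients. Then $W$ is concave with integer increments. Also $W(k_1)\ge n_1$ and $W(k_2)\ge n_2$, since we could add the unpaired centers of either packing.

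If $W(k+1)-W(k)\ge\lambda+1$, the first inequality of (4.1) gives $W(k)\ge p$. Otherwise the second does. Serving these clients costs at most $2\Delta+3\Delta$. ∎

**Lemma 4.4.** *Let $\lambda\ge1$ and $\Delta>L$. If some packing has cost at most $\Delta$ and $\lambda$-value $v$, then some packing has cost at most $10^4\Delta$ and $\lambda$-value at least*
$$v^*=\min(p-k\lambda,\ v+\lceil\lambda/2\rceil).$$

*Proof.* We may assume $p>k\lambda$. Move each client of the given packing to its facility. This changes the cost of any packing, and of the fractional point, by at most $\Delta$. We work with the new distances.

*Sites.* We filter the facilities in the manner of [7]. Let $m=\lceil3\lambda/4\rceil$, and let $R_i$ be the distance from $i$ to its $m$-th nearest client. Scan the facilities in order of increasing $R_i$. Make $i$ a *site* if no earlier site is within $2R_i$.

Assign each client $j$ to a nearest site, at distance $d_j$. This divides the clients into cells $V_s$. Distinct sites satisfy $c_{ss'}>2\max(R_s,R_{s'})$. So $V_s$ contains at least $m$ clients within $R_s$ of $s$.

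Give each type $\tau=(i,b)$ a *home* site $h$ within $2R_i$ of $i$, and put $C_\tau=\sum_jc_{hj}x_{\tau j}$. Fewer than $m$ clients are closer to $i$ than $R_i$. Hence
$$\sum_jc_{ij}x_{\tau j}\ge(b-m+1)R_iy_\tau\ge bR_iy_\tau/4.$$
It follows that $C_\tau\le9\sum_jc_{ij}x_{\tau j}$. Therefore $\sum_\tau C_\tau\le\Lambda$, where $\Lambda=18\Delta$.

*Groups.* Any set $X$ of clients gives a packing with clusters $X\cap V_s$. Its cost and value are
$$d(X)=\sum_{j\in X}d_j,\qquad\operatorname{val}(X)=\sum_s(|X\cap V_s|-\lambda)^+.$$
Let $H$ consist of the clients with $d_j=0$ or $\sum_\tau x_{\tau j}\ge1/96$. Then $d(H)\le96\Lambda$. Every cluster of the given packing of size more than $\lambda$ is at distance zero from a site, so $\operatorname{val}(H)\ge v$.

Put $u=v^*-\operatorname{val}(H)$. We may assume $u\ge1$. Since $u\le\lceil\lambda/2\rceil$, we have
$$u\le m\le\lambda,\qquad\lambda+u\le2m.$$
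The groups $G_s=H\cap V_s$ satisfy (3.1). Write $\mu_s=\mu(G_s)$, and call $s$ and $G_s$ *large* if $|G_s|>\lambda$. We start from the packing formed by the large groups.

Put $D=48\Lambda$. It suffices to gain $u$ in value at an extra cost of at most $9D$, because $96\Lambda+9D+\Delta\le10^4\Delta$.

Call a type *cheap* if $y_\tau>0$ and $C_\tau\le Dy_\tau$.

*Case 1: the home $h$ of some cheap type is within $2D/\min(\mu_h,\mu_g)$ of another site $g$.*

We first describe a transfer. Suppose $s'$ is large, $s\ne s'$, $|G_s|\le|G_{s'}|$ and $c_{ss'}\le6D/\mu_s$.

- If $s$ is large, move $\mu_s\le|G_s|$ of its clients to $s'$ and abandon the rest. This gains $u$ and costs at most $6D$.
- If $s$ is not large, then $\mu_s=u$. Give $s'$ a set of $u$ clients within $R_s$ of $s$. This gains $u$ and costs at most $9D$.

If $h$ or $g$ is large, a transfer applies. Otherwise $c_{hg}\le2D/u$, so at least $2m\ge\lambda+u$ clients lie within $3D/u$ of $h$. Because the type is cheap, the $\lambda$ clients nearest to $h$ have total distance at most $D$. So the $\lambda+u$ nearest have total distance at most $4D$.

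If these clients avoid the large groups, they form a new cluster of value $u$. If not, some large site is within $6D/u$ of $h$, and a transfer applies with $s=h$.

*Case 2: there is no such pair.* Then for every cheap type with home $h$,
$$c_{hj}\ge c_{hg}/2>D/\min(\mu_h,\mu_g)\qquad\text{for all }j\in V_g,\ g\ne h.\tag{4.2}$$
Let $W$ be the set of clients outside $H$ that lie in cells of large sites. For a cheap type define
$$\gamma_\tau=\begin{cases}\sum_{j\in W}x_{\tau j}&\text{if }h\text{ is large},\\ \sum_{j\in V_h}x_{\tau j}-\lambda y_\tau&\text{otherwise}.\end{cases}$$

If $h$ is not large, (3.2) and (4.2) give $\pi_\tau\le2\gamma_\tau/u+2C_\tau/D$.

If $h$ is large, every client $j\notin G_h\cup W$ lies in a cell $V_g$ with $g\ne h$ and $\mu(j)=\mu_g$. So (3.3) and (4.2) give $\pi_\tau\le12\gamma_\tau/u+12C_\tau/D$.

Types that are not cheap have $\pi_\tau\le y_\tau\le C_\tau/D$. Now use $\pi_\tau\le y_\tau$, $\sum_\tau\pi_\tau\ge1/2$ and $12\Lambda/D=1/4$. We get
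$$\sum_{\tau\text{ cheap}}\min(uy_\tau,\gamma_\tau^+)\ge u/48.\tag{4.3}$$

For each cheap type, write $(x_{\tau j}/y_\tau)_j$ as the mean of a random set $X$. By systematic sampling, we can arrange that the relevant count, $|X\cap W|$ or $|X\cap V_h|$, is always the floor or the ceiling of its mean. Weight the outcomes by $y_\tau$ times their probabilities.

Put $\operatorname{gain}(X)=\operatorname{val}(H\cup X)-\operatorname{val}(H)$. It is at least $|X\cap W|$. It is also at least $(|X\cap V_h|-\lambda)^+$ when $h$ is not large. The function $z\mapsto\min(u,z^+)$ is linear between consecutive integers. So by (4.3), the weights $w_X$ satisfy
$$\sum_Xw_X\min(u,\operatorname{gain}(X))\ge\frac u{48},\qquad\sum_Xw_Xd(X)\le\Lambda,\qquad\sum_{X\ni j}w_X<\frac1{96}\quad(j\notin H).$$

We add such sets greedily. Let $H'\supseteq H$ be the current set, and suppose $\operatorname{val}(H')<\operatorname{val}(H)+u$. In each cell choose as many clients of $H'\setminus H$ as the value of that cell has risen. They form a set $Y$ with $|Y|<u$. Every cell that meets $Y$ has at least $\lambda$ clients in $H'\setminus Y$. Hence
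$$\operatorname{val}(H'\cup X)=\operatorname{val}((H'\setminus Y)\cup X)+|Y\setminus X|\ge\operatorname{val}(H')+\operatorname{gain}(X)-|X\cap Y|.$$
Put $r(X)=\min(u,\operatorname{val}(H'\cup X)-\operatorname{val}(H'))$. Then
$$\sum_Xw_Xr(X)\ge u/48-|Y|/96\ge u/96.$$
So some $X$ has $r(X)>0$ and $d(X)\le96\Lambda\,r(X)/u$. Add it to $H'$.

By the time the value has risen by $u$, the numbers $r(X)$ of the added sets sum to less than $2u$. The extra cost is at most $192\Lambda\le9D$. ∎

To get started we use the following result of Krishnaswamy, Li and Sandeep [18, Sections 1.2 and 4]: *there is a solution with at most $k+1$ centers that serves at least $p$ clients and costs at most $7.081$ times the optimum of LP4.*

**Theorem 4.2.** *Metric robust $k$-median has a relaxation of polynomial size, with constraints independent of the metric, whose gap is at most $4\cdot10^9$.*

*Proof.* Take any $\Delta>8L$. Our fractional point satisfies LP4, so the quoted result gives a packing of cost at most $\Delta$. Its $\lambda$-value is at least $p-(k+1)\lambda$ for every $\lambda$.

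For $\lambda=0$ this is what Lemma 4.3 requires. For $\lambda\ge1$, two applications of Lemma 4.4 raise the value to at least $p-k\lambda$, at cost at most $10^8\Delta$. Lemma 4.3 now gives $OPT\le5\cdot10^8\Delta$. Let $\Delta$ decrease to $8L$. ∎

## Appendix

## A Gap example for symmetric relaxations

We prove Theorem 2.2. Put $k=2d$, $r=d+2$, $g=kr^2$ and $p=k(g+r)$.

*The instance.* The *near* component has $k$ cores of $g$ vertices each, and $kr-1$ single vertices called floats. The *far* component has $k$ blocks of $g+r$ vertices each. Distances are 0 within a core, $g$ between the components, and 1 otherwise. For facility location, near vertices are free to open and far vertices cost $g$.

The near component has only $p-1$ vertices. So every solution serves a vertex across components or opens a far vertex. For facility location, either costs at least $g$. For $k$-median, a solution with a far center serves at most $(k-1)g+1$ vertices at distance zero. Thus $OPT\ge g$ for both problems.

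*Random solutions.* For $1\le t\le k$, choose a random set $J$ of $t$ indices. For $i\in J$, let block $i$ be a cluster. For $i\notin J$, form a cluster from core $i$ and $r$ floats, drawn at random without repetition. Center each cluster at the first vertex of its block or core. The cost is $kr+\gamma t$, where $\gamma=g-1$ for $k$-median and $\gamma=2g-1$ for facility location.

*Using symmetry.* For each solution $\sigma$, let $w(\sigma)$ be its feasible extension of least Euclidean norm. By duality, $\operatorname{cost}(\sigma)-LP$ is a nonnegative combination of the coordinates of $w(\sigma)$. The extension is unique, so permuting the vertices permutes these coordinate functions. Each therefore has a stabilizer of index less than $\binom nd$.

For $n>8$ and $d\le n/4$, a subgroup of this index contains all even permutations that fix some set $W$ pointwise, where $|W|<d$ [10, Theorem 5.2B]. Our solutions have two outliers outside $W$, and exchanging them changes nothing. So on these solutions, the coordinate is invariant under all permutations that fix $W$ pointwise.

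All clusters have the same size. The coordinate is therefore determined by the following *pattern*: which cores and blocks meeting $W$ have their index in $J$, and which cluster, if any, serves each float of $W$.

Suppose a pattern puts $i_1$ indices in $J$, puts $i_0$ indices outside $J$, and leaves $o$ floats of $W$ unserved. Then $i_0+i_1+o\le d$. Writing $(z)_j$ for the falling factorial, its probability is a nonnegative constant times
$$q(t)=(t)_{i_1}(k-t)_{i_0}(tr-1)_o.$$
Hence $kr+\gamma t-LP$ is a nonnegative combination of such polynomials. This holds at $k>d$ values of $t$, so it holds identically.

*Evaluating at 0 and 1.* Always $q(1)\ge0$. If $q(0)<0$, then $i_1=0$ and $1\le o\le r-2$, so
$$\frac{q(1)}{|q(0)|}=\Big(1-\frac{i_0}k\Big)\binom{r-1}o\ge\frac{r-1}2.$$
Thus $q(0)+2q(1)/(r-1)\ge0$ for every pattern. The same inequality then holds for $kr+\gamma t-LP$, which gives
$$LP\le kr+\frac{2\gamma}{r+1}\le\frac{5g}r.$$
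The gap is at least $r/5>d/5$. ∎
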